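# THE EXACT WORST CASE OF THE NON IMPROVING SIMPLEX ALGORITHM FOR SQUARE TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We determine the worst case of Paparrizos's non improving simplex algorithm on Transportation Problems (TPs) with n supply nodes, n demand nodes, and positive integer supplies and demands of total D. The greatest number of iterations is exactly*

$$\min_{0\le k\le n-1}\Big\{kD-\frac{k(k-1)}2+3\cdot 2^{\,n-k-1}-2\Big\},$$

*and the greatest number of stages is exactly* $\min\{D,2^n-1\}$. *The same method applies to any uncapacitated network with N nodes and nonnegative costs. The least cost of shipping z units from its supply nodes to its demand nodes has, as a function of z, at most* $3\cdot2^{N/2-1}-2$ *linear pieces for even N and at most* $2^{(N+1)/2}-2$ *for odd N. These bounds are attained for every* $N\ge2$. *Hence Zadeh's examples of 1973 are, within a constant factor, the worst uncapacitated instances of the primal-dual method.*

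Keywords: Transportation problem, simplex method, worst case analysis, forest algorithms, successive shortest paths, parametric flows.

## 1. INTRODUCTION

Several classical methods solve a Transportation Problem (TP) by starting from the empty plan and increasing the amount shipped, always at the least possible cost. Among them are the primal-dual method and the successive shortest path method, *see* [5]. The exterior point algorithm of Paparrizos [8] is a simplex algorithm of this kind. On a TP with $m$ supply nodes, $n$ demand nodes and total demand $D$, it stops after at most $\mu D-\mu(\mu-1)/2$ iterations, where $\mu=\min\{m,n\}$.

The last section of [8] leaves two questions open. Is this bound the best possible? How many stages can the algorithm perform? In this paper we answer both exactly for $m=n$ and every $D$. The greatest number of stages is $\min\{D,2^n-1\}$, and the greatest number of iterations is given by the formula in the abstract. For $n\le D\le2^n$ that formula is

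$$D(n-\log_2D)+O(D+n^2),$$

and for $D\ge 3\cdot2^{n-2}$ it equals $3\cdot2^{n-1}-2$. On square problems the bound of [8] is attained only when $D=n$.

Behind these results lies a question that does not depend on any algorithm. How many linear pieces can the least shipping cost have, as a function of the amount shipped? The primal-dual method spends one phase on each piece. The successive shortest path method spends one augmentation on each piece when its shortest paths are unique. We find the exact maximum over all uncapacitated networks with nonnegative costs and a given number of nodes.

The closest earlier result is that of Zadeh [10]. He constructed $n\times n$ problems that require $2^n+2^{n-2}-2$ iterations, and his construction has been reused in complexity theory [4]. The only data independent upper bound known to us comes from counting the vertices of dual transportation polyhedra [1], and it is of order $4^n/\sqrt n$. We show that Zadeh's count is asymptotically five sixths of the true maximum. For assignment problems, worst case examples of a related exterior point algorithm are given in [7]. Other analyses of methods of this kind depend on the size of the data [6] or on random costs [2].

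Our upper bounds are combinatorial and do not involve the costs. The algorithm maintains two trees. We show that each tree can have exactly $\sigma$ nodes besides its root at most $2^{\sigma-1}$ times, and then we count through the smaller tree. The second step resembles Seidel's proof of the asymptotic upper bound theorem for polytopes [9]. Our lower bounds use Zadeh's idea of making a problem undo its own solution. To reach the exact value for every $D$, we undo only part of the solution and keep track of the degenerate pivots.

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 states the results and proves the upper bounds. Section 5 constructs problems that attain them. The last section lists some consequences and the cases that remain open.

## 2. PRELIMINARIES

A *network* is a directed graph $G$ with $N$ nodes, whose arcs have costs $c_{vw}\ge0$ and no capacities. Each node is either a *supply node*, with supply $a_v\ge0$, or a *demand node*, with demand $b_v\ge0$. A transit node is a supply node with $a_v=0$.

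We obtain $G^+$ from $G$ by adding a source $s$, a sink $t$ and *slack arcs* of cost zero. These are an arc $(s,v)$ of capacity $a_v$ for each supply node and an arc $(v,t)$ of capacity $b_v$ for each demand node.

The *cost curve* $f(z)$ is the least cost of a flow of value $z$ from $s$ to $t$ in $G^+$. It is convex and piecewise linear. A *piece* is a maximal interval of positive length on which $f$ is linear. A *breakpoint* is an end of a piece, so the two ends of the domain count as breakpoints.

A *table* is a network whose supply nodes are $m$ *rows*, whose demand nodes are $n$ *columns*, and whose arcs are all pairs $(i,j)$ of a row and a column. Its supplies and demands are positive. Their totals are denoted by $A$ and $B$ and need not be equal. A *TP* is a table with integer supplies and demands such that $A=B=D$. On a table, adding a constant to all costs changes neither the breakpoints nor the choices of the algorithm. So the assumption $c\ge0$ is no restriction for TPs.

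For a set $Y$ of nodes, $a(Y)$ and $b(Y)$ denote its total supply and its total demand.

DEFINITION 1: A *state* is a spanning forest of $G^+$ consisting of two trees, a tree $S$ rooted at $s$ and a tree $T$ rooted at $t$. We write $|S|$ and $|T|$ for their numbers of nodes, not counting the roots. Thus $|S|+|T|=N$.

DEFINITION 2: A *pivot* adds to a state an arc of $G$ directed from $S$ to $T$, which creates a unique path from $s$ to $t$. It then deletes from this path either a slack arc or an arc of $G$ that the path traverses backwards. The pivot is of *type* 1 if the deleted arc was in $T$, and of *type* 2 if it was in $S$.

A pivot of type 1 moves a subtree from $T$ to $S$. A pivot of type 2 moves a subtree from $S$ to $T$. A deleted slack arc never returns.

## 3. ALGORITHM DESCRIPTION

We state the algorithm of [8] in a form that applies to any network. It maintains a state, a flow and node potentials $\pi$. Outside the forest, arcs of $G$ carry no flow and slack arcs are full. The *reduced cost* of an arc $(v,w)$ is $c_{vw}+\pi_v-\pi_w$.

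STEP 0. (*Initialization*). The forest consists of all slack arcs. The flow and the potentials are zero.

STEP 1. (*Entering arc*). If no arc of $G$ is directed from $S$ to $T$, STOP. Otherwise, choose such an arc of least reduced cost. Increase the potential of every node of $T$, including $t$, by this reduced cost.

STEP 2. (*Leaving arc*). Send as much flow as possible along the path from $s$ to $t$ formed by the forest and the entering arc. Delete the first blocking arc met on the way from $s$ to $t$, and go to Step 1.

On a TP this is the algorithm of [8] with zero initial dual variables. Its surplus and deficit forests are $S-s$ and $T-t$. Its roots are the nodes whose slack arcs are in the forest, and its artificial variables are the unused capacities of those arcs. Its reduced cost of an arc from $S$ to $T$ is ours plus $\pi_t$, so the same arcs are eligible to enter. Step 2 is its rule for ties. Starting from other dual variables $u,v$ amounts to replacing $c_{ij}$ by $c_{ij}-u_i-v_j$, which does not affect the worst case.

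DEFINITION 3: A *stage* is a maximal sequence of consecutive states, the last state of the run excluded, along which the deficit forest shrinks.

On a TP the last iteration is of type 2. Hence every stage is closed by an iteration of type 2, and the number of stages is the number of such iterations.

## 4. ALGORITHM COMPLEXITY

For $0\le k\le n-1$ put

$$H_k(n,D)=kD-\frac{k(k-1)}2+3\cdot2^{\,n-k-1}-2 .$$

Our main results are the following two theorems.

THEOREM 1: *Let* $1\le n\le D$. *Over all TPs with n rows, n columns and total demand D:*

(a) *the greatest number of iterations is* $\min_{0\le k\le n-1}H_k(n,D)$;

(b) *the greatest number of stages is* $\min\{D,2^n-1\}$.

*Both upper bounds remain true if Step 1 may choose any arc from S to T. Each bound is attained on some TP however ties in Step 1 are broken.*

THEOREM 2: *Let* $N\ge2$, *and put*

$$W(N)=\begin{cases}3\cdot2^{N/2-1}-2,& N\text{ even},\\ 2^{(N+1)/2}-2,& N\text{ odd}.\end{cases}$$

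*On an uncapacitated network with N nodes and nonnegative costs, every sequence of pivots has at most* $W(N)$ *pivots, and the cost curve has at most* $W(N)$ *pieces. Some TP with* $\lceil N/2\rceil$ *rows and* $\lfloor N/2\rfloor$ *columns has a cost curve with exactly* $W(N)$ *pieces.*

The upper bounds rest on three lemmas. The first is the key one. It uses neither the costs nor the flows.

LEMMA 3: *Consider any finite sequence of pivots, starting from any state.*

(a) *For each* $\sigma\ge1$, *there are at most* $2^{\sigma-1}$ *times at which* $|S|=\sigma$. *The same holds for T.*

(b) *In a table, there are at most* $\binom{i+j}{i}$ *times at which S has* $i+1$ *rows and j columns. There are at most* $\binom{i+j}{i}$ *times at which T has i rows and* $j+1$ *columns.*

*Proof:* We prove the following statement by induction on $\sigma\ge0$.

(∗) Let $X$ be a tree containing $s$, and let $J$ be an interval of times throughout which $X$ is a subtree of $S$. Then $S$ has exactly $\sigma$ nodes outside $X$ at no more than $2^\sigma$ times of $J$.

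Consider the arcs with exactly one end in $X$. Call such an arc *permanent* if it is an arc of $G$ directed away from $X$, and *transient* otherwise.

A transient arc cannot enter during $J$, because an entering arc belongs to $G$ and has its head in $T$. A permanent arc cannot leave during $J$. Indeed, the path of a pivot starts inside the subtree $X$ and never returns to $X$ after leaving it. If it uses a permanent arc, it therefore traverses that arc forwards.

It follows that the times at which the forest contains a transient arc form an initial segment $J'$ of $J$. If $J'$ is not empty, one transient arc $e'$ is in the forest throughout $J'$. Likewise, the times at which the forest contains a permanent arc form a final segment $J''$. If $J''$ is not empty, one permanent arc $e''$ is in the forest throughout $J''$.

If $S=X$ at some time, the next pivot adds a permanent arc, which stays for the rest of $J$. So $S=X$ at most once in $J$, which proves (∗) for $\sigma=0$. Every time with $S\ne X$ lies in $J'\cup J''$. For $\sigma\ge1$ we apply the induction hypothesis to $(X+e',J')$ and to $(X+e'',J'')$. This gives at most $2\cdot2^{\sigma-1}$ times, and (∗) follows.

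Now take $X=\{s\}$. There are no permanent arcs, so only the first of the two branches occurs at the first step. This proves (a) for $S$.

In a table, $e'$ adds a row to $X$ and $e''$ adds a column. The same induction, with Pascal's rule, shows that $S$ has exactly $i$ rows and $j$ columns outside $X$ at no more than $\binom{i+j}{i}$ times of $J$. The first step from $X=\{s\}$ adds a row, which proves (b) for $S$.

The statements about $T$ follow by reversing all arcs and interchanging $s$ and $t$. □

A state from which a pivot is made has $|S|\ge1$ and $|T|\ge1$. By Lemma 3(a), the number of pivots is therefore at most

$$\sum_{\sigma=1}^{N-1}2^{\min\{\sigma,\,N-\sigma\}-1}=W(N). \tag{1}$$

In particular, the algorithm stops.

LEMMA 4: *Every flow met during an iteration has least cost for its value. The slope of f over the values covered by the iteration is the potential* $\pi_t$ *computed in Step 1. The last flow is a maximum flow.*

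*Proof:* Step 1 keeps the reduced costs zero on the forest and nonnegative on all arcs of $G$. It makes the reduced cost of the entering arc zero. We always have $0=\pi_s\le\pi_v\le\pi_t$, so the full slack arcs have nonpositive reduced cost. These are the optimality conditions for a flow of given value. The path has reduced cost zero, so its cost is $\pi_t$. When the algorithm stops, no arc of $G$ goes from $S$ to $T$, the arcs from $T$ to $S$ are empty, and the slack arcs across the cut are full. □

Thus every breakpoint is the flow value at some state, and every piece takes at least one iteration. Together with (1), this proves the upper bounds of Theorem 2.

To handle degeneracy we use the standard perturbation associated with strong trees, *see* [3]. Fix $\varepsilon>0$ so small that $4N\varepsilon<1$ for all tables under consideration. Given a table with integer supplies and demands, its *perturbed table* has supplies $a_i-\varepsilon$, demands $b_j+\varepsilon$ and the same costs.

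LEMMA 5: *Consider a table with m rows and integer supplies and demands. If the same entering arcs are used, Step 2 produces the same states on this table and on its perturbed table. Every iteration on the perturbed table ships a positive amount. In a given state, the flow values of the two tables are*

$$z=b(S)+a(T)\qquad\text{and}\qquad z+(|S|-m)\,\varepsilon. \tag{2}$$

*Proof:* For a row or column $v$, let $F_v$ be the set consisting of $v$ and its descendants. Let $y_v$ be the flow on the arc joining $v$ to its parent, or the unused capacity of this arc if it is a slack arc. Flow conservation gives

$$y_v=a(F_v)-b(F_v)\ \text{ for a row},\qquad y_v=b(F_v)-a(F_v)\ \text{ for a column}.$$

The perturbation subtracts $|F_v|\varepsilon$ from the first quantity and adds $|F_v|\varepsilon$ to the second.

The quantities that decrease in Step 2 are the $y_v$ of the rows on the path in $S$, followed by the $y_v$ of the columns on the path in $T$. Along the path, the sets $F_v$ shrink in $S$ and grow in $T$. Hence the coefficients of $\varepsilon$ strictly increase along the path. The minimum in the perturbed table is therefore unique, and it occurs at the first minimum of the original table. It is nonnegative and not an integer, so it is positive.

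The value of the flow is the total capacity of the slack arcs across the cut, which is $b(S)+a(T)$. The perturbation changes it by $\varepsilon$ times the number of columns of $S$ minus the number of rows of $T$. This difference is $|S|-m$. □

The potentials depend only on the costs and on the sequence of states. So the same arcs are eligible in Step 1 for the two tables. By Lemmas 4 and 5, *every run on a TP has at least as many iterations as the cost curve of its perturbed table has pieces.*

*Proof of the upper bounds in Theorem 1:* Call a state *active* if it is not the last one. The number of iterations is the number of active states. In an active state some row has unused supply in the perturbed table. By (2), its value $z$ lies in $\{0,\dots,D-1\}$.

Consider an iteration that leaves $z$ unchanged. The perturbed value increases, so by (2) the iteration is of type 1. It moves a nonempty set $Y$ from $T$ to $S$, and $a(Y)=b(Y)$ because $z$ is unchanged. Hence $Y$ contains both a row and a column.

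Consequently, along the states of a fixed value $z$, the size $|S|$ rises by at least two at each step and the number of rows of $T$ falls by at least one. Since $a(T)\le z$, the tree $T$ has at most $z$ rows. So there are at most $z+1$ states of value $z$.

Fix $k$ with $0\le k\le n-1$, and divide the active states into three classes.

- Those with $|S|\le n-k$ number at most $2^{n-k}-1$, by Lemma 3.
- Those with $|T|\le n-k-1$ number at most $2^{n-k-1}-1$, by Lemma 3.
- The others satisfy $n-k+1\le|S|\le n+k$. This range contains $2k$ integers, so at most $\min\{z+1,k\}$ of these states have value $z$. Summing over $z$ gives at most $kD-k(k-1)/2$ states.

The three bounds add up to $H_k(n,D)$, which proves the upper bound in (a).

Every iteration of type 2 increases $z$, so there are at most $D$ of them. Moreover, such an iteration decreases $|S|$. Hence it either ends in a state with $|S|\le n-1$ or starts from a state with $1\le|T|\le n-1$. There are at most $2^{n-1}$ states of the first kind, counting the last state, and at most $2^{n-1}-1$ of the second kind. This proves the upper bound in (b). □

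For rectangular problems the same lemma gives the following bound.

THEOREM 6: *On a table with m rows and n columns, every sequence of pivots has length at most*

$$\sum_{i=0}^{m-1}\sum_{j=0}^{n-1}\min\left\{\binom{i+j}{i},\binom{m+n-2-i-j}{m-1-i}\right\}\ \le\ mn\binom{m+n-2}{m-1}^{1/2}.$$

*Proof:* If $S$ has $i+1$ rows and $j$ columns, then $T$ has $m-1-i$ rows and $n-j$ columns. Lemma 3(b) gives the sum. The product of the two binomial coefficients counts the monotone lattice paths from $(0,0)$ to $(m-1,n-1)$ through $(i,j)$. It is therefore at most $\binom{m+n-2}{m-1}$, and the smaller factor is at most the square root of this number. □

## 5. WORST CASE PROBLEMS

All tables in this section have positive costs, so their cost curves have positive slopes. We begin with Zadeh's doubling step [10], in a form that allows it to stop early.

LEMMA 7: *Let a table have totals A and B and cost curve f, and let M exceed every slope of f. Add a row of supply α and a column of demand β. Give cost* $2M$ *to the arc joining them and cost M to all other new arcs. The new cost curve ends at*

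$$E=\min\{A+\alpha,\ B+\beta\}.$$

*Its breakpoints are E and those of the numbers y and* $A+B-y$ *that do not exceed E, where y runs over the breakpoints of f.*

*Proof:* For $0\le z\le A+B$ put

$$y(z)=\min\{z,\ A,\ B,\ A+B-z\},\qquad g(z)=f(y(z))+M\,(z-y(z)).$$

Continue $g$ with slope $2M$ beyond $A+B$. The slope of $g$ is then

| range of $z$ | slope |
|---|---|
| from $0$ to $\min\{A,B\}$ | $f'(z)$ |
| from $\min\{A,B\}$ to $\max\{A,B\}$ | $M$ |
| from $\max\{A,B\}$ to $A+B$ | $2M-f'(A+B-z)$ |
| beyond $A+B$ | $2M$ |

The slope strictly increases from each range to the next. So it suffices to show that the new cost curve is $g$ on $[0,E]$.

Take a flow of value $z$ that ships $y$ units inside the old table and $v$ units on the arc of cost $2M$. The arcs of cost $M$ carry $z-y-v$ units, and this amount is at most $(A-y)+(B-y)$. Hence $y\le y(z-v)$. Since $f(y)-My$ is decreasing, the cost of the flow is at least $g(z-v)+2Mv$. This is at least $g(z)$, because no slope of $g$ exceeds $2M$.

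Conversely, let $z\le E$. If $z\le A+B$, ship $y(z)$ units optimally inside the old table. Send $\max\{z-A,0\}$ units from the new row to the old columns, and $\max\{z-B,0\}$ units from the old rows to the new column. If $z>A+B$, fill all old columns from the new row, empty all old rows into the new column, and put $z-A-B$ units on the arc of cost $2M$. In both cases the flow is feasible and costs $g(z)$. □

LEMMA 8: *In a table with* $A>B$, *there are a row and a column whose supply and demand can be increased by arbitrary amounts without changing the cost curve on* $[0,B]$.

*Proof:* Run the algorithm. It stops with $S=\{s\}$ or $T=\{t\}$. The first case would give a flow of value $A$, so the second holds. Hence the last forest contains a slack arc $(s,p)$, and the last iteration deletes a slack arc $(q,t)$. Slack arcs never enter, so both arcs have reduced cost zero in every iteration. Increasing their capacities preserves the optimality conditions used in Lemma 4. □

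*End of the proof of Theorem 2:* For $N=2$ take $a_1=2$, $b_1=1$ and cost 1. For $N=3$ take supplies 1 and 2, one demand equal to 2, and costs 1 and 2. These tables have $W(2)=1$ and $W(3)=2$ pieces, and both satisfy $A=B+1$.

Apply Lemma 7 with $\alpha=\beta=A+B$. It preserves the relation $A=B+1$ and turns $K$ pieces into $2K+2$. Since $W(N+2)=2W(N)+2$, repeating this step gives $W(N)$ pieces for every $N$. By Lemma 8 we can then increase one demand by 1 and obtain a TP without losing any piece. □

To attain the bound of Theorem 1(a) for every $D$, we record where the breakpoints lie.

DEFINITION 4: An $(r,D)$-*table* has $r$ rows, $r$ columns, integer supplies of total $D$ and integer demands of total $D-1$. Its *profile* is $(\ell_1,\dots,\ell_D)$, where $\ell_u$ is the number of breakpoints of its perturbed table that lie within $r\varepsilon$ of $u-1$.

By (2), every breakpoint is counted exactly once. The perturbed table therefore has $\ell_1+\dots+\ell_D-1$ pieces.

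LEMMA 9: *For every* $r\ge2$ *there is an* $(r,r+1)$*-table with profile* $(1,2,\dots,r-1,r,r)$. *For every* $n\ge1$ *there is an* $n\times n$ *TP with* $D=n$ *whose perturbed table has* $n(n+1)/2$ *pieces.*

*Proof:* Let $a_r=2$, and let all other supplies and all demands be 1. We first prescribe the entering arcs, in $r+1$ rounds, and choose the costs afterwards.

| round | entering arcs |
|---|---|
| $i$, for $1\le i<r$ | $(i,1),(i,2),\dots,(i,i)$ |
| $r$ | $(r,1),(1,2),(2,3),\dots,(r-1,r)$ |
| $r+1$ | $(r,2),(r,3),\dots,(r,r)$ |

Step 2 determines the leaving arcs. At the start of round $i$, for $2\le i\le r$, the state is as follows.

- The tree $S$ consists of $s$ and the rows $i,\dots,r$.
- The columns $i-1,\dots,r$ hang from $t$, and the slack arc of column $i-1$ is full.
- For each $j<i$, row $j$ hangs from column $j$ by an arc carrying one unit.
- The columns $1,\dots,i-2$ hang from row $i-1$ by empty arcs.

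The single iteration of round 1 produces this state for $i=2$. For $j<i$, the $j$-th iteration of round $i$ ships nothing. It deletes the arc joining column $j$ to its parent, and moves column $j$ and row $j$ to $S$. The last iteration of the round ships one unit. If $i<r$, it deletes the slack arc of row $i$ and produces the state described for $i+1$.

If $i=r$, the last iteration deletes the arc $(1,1)$. Then $S$ is the path $s$, row $r$, column 1. The tree $T$ is the path $t$, column $r$, row $r-1$, column $r-1$, …, column 2, row 1. Its arcs $(j,j)$ are empty and its slack arc is full. In round $r+1$, the iteration in which $(r,j)$ enters ships nothing. It deletes the arc joining column $j$ to its parent, and moves column $j$ and row $j-1$ to $S$.

Thus $u$ states have value $u-1$ for $1\le u\le r$, and $r$ states have value $r$.

No arc enters twice. Moreover, the prescribed arcs have two properties.

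(i) *Before it enters, an arc is never directed from T to S.* For $(i,j)$ with $j\le i$, row $i$ has not yet left $S$. For $(j,j+1)$, observe that in the first $r$ rounds column $j+1$ is in $S$ only when row $j$ is.

(ii) *After it enters, an arc is never directed from S to T.* The arcs $(j,j+1)$ and $(r,j)$ never leave the forest. An arc $(i,j)$ with $j\le i<r$ stays in the forest to the end of round $i$. After that round, row $i$ is in $S$ only together with the columns $1,\dots,i$.

Let $K$ be the number of iterations. Let $\pi^\tau_v$ be the number of the first $\tau$ states in which $v$ belongs to $T$. If $(i,j)$ enters in iteration $\tau$, put $c_{ij}=\pi^\tau_j-\pi^\tau_i$. Give cost $K+1$ to the arcs that never enter.

Consider the arc $(i,j)$ entering in iteration $\tau$. By (i), the difference $\pi_j-\pi_i$ does not decrease before that iteration, and it increases by one in that iteration. So $c_{ij}>0$, and the reduced cost of the arc first becomes zero in iteration $\tau$. By (ii), the arc is never a candidate again. Arcs of cost $K+1$ always have positive reduced cost.

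By induction on $\tau$, Step 1 of iteration $\tau$ therefore produces the potentials $\pi^\tau$, and the prescribed arc is its only choice. Since $\pi^\tau_t=\tau$, all iterations have different slopes. By Lemma 5, every state gives a breakpoint of the perturbed table. This proves the first statement.

For the second, take $r=n+1$ and delete the last row and the last column. The flows of the first $n$ rounds do not use them, so these flows remain optimal. They give $n(n+1)/2$ pieces. □

LEMMA 10: *Suppose that an* $(r,D)$*-table has profile* $(\ell_1,\dots,\ell_D)$, *and let* $1\le w\le D$. *Then there is an* $(r+1,D+w)$*-table whose profile is obtained by appending the w numbers*

$$\ell_D,\ \ell_{D-1},\ \dots,\ \ell_{D-w+2},\ \ell_{D-w+1}+1 .$$

*Proof:* Add a row of supply $w$ and a column of demand $w$, with the costs of Lemma 7, and apply that lemma to the perturbed table. We have

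$$A=D-r\varepsilon,\qquad B=D-1+r\varepsilon,\qquad A+B=2D-1,\qquad E=D+w-1+(r+1)\varepsilon .$$

A breakpoint $u-1+\kappa\varepsilon$, where $|\kappa|\le r$, has mirror image $2D-u-\kappa\varepsilon$. This image is at least $A$, so it differs from all old breakpoints. It is smaller than $E$ if $u\ge D-w+1$, and larger than $E$ otherwise. The point $E$ is one further breakpoint near $D+w-1$. □

Put $C_0=\{2\}$. For $j\ge1$, let $C_j$ be the set of integers from $3\cdot2^{j-1}$ to $3\cdot2^j-1$.

LEMMA 11: *Let* $k\ge1$, $j\ge0$ *and* $p\in C_j$. *There is a* $(k+1+j,\ k+p)$*-table whose profile begins with* $1,2,\dots,k$ *and satisfies*

$$\sum_{u>k}(\ell_u-k)=3\cdot2^j-1. \tag{3}$$

*Proof:* We use induction on $j$. For $j=0$, Lemma 9 with $r=k+1$ gives the profile $(1,\dots,k,k+1,k+1)$, and the sum is 2. For $j=1$ and $p=3$, Lemma 9 with $r=k+2$ gives the profile $(1,\dots,k,k+1,k+2,k+2)$, and the sum is 5.

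In every other case, $q=\lfloor p/2\rfloor$ belongs to $C_{j-1}$. Take the table for $j-1$ and $q$, and let $X$ be its sum (3). Apply Lemma 10 with $w=p-q$, which is $q$ or $q+1$.

If $w=q$, we append a copy of the $q$ entries beyond the $k$-th, with one of them increased by 1. If $w=q+1$, we append an unchanged copy of these entries, followed by $\ell_k+1=k+1$. In both cases the new sum is $2X+1=3\cdot2^j-1$. □

*End of the proof of Theorem 1(a):* The case $n=1$ is trivial, so let $n\ge2$. By the remark after Lemma 5, it suffices to find a TP whose perturbed table has at least $H_k(n,D)$ pieces for some $k$.

If $D=n$, Lemma 9 gives $n(n+1)/2=H_{n-1}(n,n)$ pieces.

Suppose that $n+1\le D\le3\cdot2^{n-2}$. The sets $k+C_{n-k-1}$, for $k=n-1,\dots,1$, cover this range. Indeed, the first is $\{n+1\}$, each of the others begins where the preceding one ends, and the last ends at $3\cdot2^{n-2}$. Choose $k$ such that $p=D-k$ lies in $C_{n-k-1}$. Lemma 11 gives an $(n,D)$-table whose perturbed table has

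$$\frac{k(k+1)}2+k(D-k)+\big(3\cdot2^{n-k-1}-1\big)-1=H_k(n,D)$$

pieces. By Lemma 8, applied to the perturbed table, we can increase one demand by 1 without losing a piece. The result is a TP of total demand $D$.

Finally, let $D>D_0=3\cdot2^{n-2}$. The $(n,D_0)$-table just constructed with $k=1$ has $H_1(n,D_0)=3\cdot2^{n-1}-2=H_0(n,D)$ pieces. Use Lemma 8 to raise both its totals to $D$. □

*End of the proof of Theorem 1(b):* Call a piece of a perturbed table *falling* if its length is an integer minus a positive integer multiple of $\varepsilon$. By (2), the tree $S$ is smaller at the right end of such a piece than at its left end. So in every run, each falling piece contains an iteration of type 2.

We prove the following statement by induction on $r$.

(∗∗) If $r\le D\le2^r-1$, there is an $r\times r$ TP of total demand $D$ whose perturbed table has, for each $u=1,\dots,D$, a falling piece with ends within $r\varepsilon$ of $u-1$ and $u$.

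For $r=1$ the only piece is $[0,1-\varepsilon]$. Now let $r+1\le D'\le2^{r+1}-1$, and put

$$D=\max\{r,\lfloor D'/2\rfloor\},\qquad w=D'-D .$$

Then $r\le D\le2^r-1$ and $1\le w\le D+1$. Take the TP given by (∗∗) for $r$ and $D$. Add a row of supply $w$ and a column of demand $w$, with the costs of Lemma 7. In the perturbed table,

$$A+B=2D,\qquad E=D+w-(r+1)\varepsilon .$$

The $D$ old falling pieces remain. The mirror images of the last $w-1$ of them lie before $E$ and have unchanged lengths, so they are falling too. We need one more.

If $w\le D$, the next mirror image begins at $D+w-1+\kappa\varepsilon$, where $|\kappa|\le r$, and is cut off at $E$. Its length is $1-(r+1+\kappa)\varepsilon$, so it is falling. If $w=D+1$, the last piece is $[2D,E]$, which is also falling. This proves (∗∗).

For a total demand above $2^n-1$ and $n\ge2$, perform the last step with $D=2^{n-1}-1$ and a larger $w$. The last piece $[2D,E]$ is still falling, so there are $2^n-1$ falling pieces. For $n=1$ there is always exactly one stage. □

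## 6. CONCLUDING REMARKS

One simple problem attains both absolute maxima. It is a variant of Zadeh's example:

$$a_i=b_i=2^{i-1},\qquad c_{ij}=2^{\max\{i,j\}}-1\quad(i\ne j),\qquad c_{ii}=2^{i+1}-2 .$$

It arises from the proof of Theorem 1(b) by taking $w=D+1$ at every step, and each step turns $K$ pieces of the perturbed table into $2K+2$. The algorithm therefore performs $3\cdot2^{n-1}-2$ iterations and $2^n-1$ stages on it.

Lemma 3 makes no assumption on the initial state or on the pivoting rule. The bounds of Theorems 2 and 6 thus also hold for the heuristic starting forest proposed in [8]. They hold as well for the primal simplex method that maximizes the amount shipped in a table, with any entering rule and any resolution of degeneracy.

Two cases remain open. Theorem 6 bounds the number of iterations on rectangular problems by roughly the square root of the greatest number of dual vertices. We have determined the exact maximum over all data only when $|m-n|\le1$, and its dependence on $D$ only when $m=n$. Also, the proof of Lemma 3 uses the fact that a forward arc never leaves the forest. This fails when arcs have capacities, and the exact worst case for capacitated networks is not determined here.
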